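# CONVERGENCE OF A SMOOTHING HOMOTOPY METHOD FOR THE NONLINEAR COMPLEMENTARITY PROBLEM BY A VOLUME ARGUMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Fan, Xu and Gao: if $F:R^n\to R^n$ is $C^2$ and positive at infinity, then their smoothing homotopy path, from almost every starting point in $R^n$, is bounded and accumulates at solutions of the complementarity problem. One determinant identity replaces both Sard's theorem and the classification of one-dimensional manifolds. If positivity at infinity is assumed only within $R^n_+$, the proof covers almost every starting point in $R^n_+$, and an example shows that the conclusion can then fail on an open set of other starting points.

## 1. INTRODUCTION

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for $x\in R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

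Equivalently, $\min(x_i,F_i(x))=0$ for every $i$.

Homotopy methods for (1) and its variants were developed by Watson [13], Billups and Watson [1], and Xu and Dang [14], among others. Fan, Xu and Gao [3] base theirs on the Chen–Harker–Kanzow–Smale function

$$\varphi(p,q,\mu)=\tfrac12\Big(p+q-\sqrt{(p-q)^2+4\mu^2}\Big),\qquad \mu\ge0 .$$

Put $\Theta_i(x,\mu)=\varphi(x_i,F_i(x),\mu)$. The square root lies between $|p-q|$ and $|p-q|+2\mu$, so

$$\min(x_i,F_i(x))-\mu\ \le\ \Theta_i(x,\mu)\ \le\ \min(x_i,F_i(x)). \tag{2}$$

For a starting point $a\in R^n$, their homotopy equation is

$$H(x,a,\mu)=(1-\mu)\Theta(x,\mu)+\mu(x-a)=0. \tag{3}$$

Theorem 1 of [3] asserts that, if $F$ is $C^2$ and $\lim_{\|x\|\to\infty}F(x)>0$, then for almost every $a\in R^n$ a bounded curve of solutions of (3) leads from $(a,1)$ to the solution set of (1). We use the following weaker form of the sign hypothesis, in which $c\ge0$.

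**Assumption A($c$).** There is $r\ge0$ such that $F_i(x)\ge0$ whenever $x\in[-c,\infty)^n$ and $x_i=\max_jx_j>r$.

**Remark 1.** The hypothesis of [3] is printed for $x\in R^n_+$. However, case (d) of Lemma 5 there applies it to points of the path, which need not lie in $R^n_+$. We treat both readings.

- Without the restriction to $R^n_+$, as it is used in [3], the hypothesis implies A($c$) for every $c$. Theorem 1 below then gives the whole conclusion of [3], for almost every $a\in R^n$.
- With the restriction, it implies A($0$), and Theorem 1 gives the conclusion for almost every $a\in R^n_+$. Under this reading the assertion for almost every $a\in R^n$ is false (Example 3.1).

The proof in [3] follows the standard scheme of Chow, Mallet-Paret and Yorke [2], which also underlies [1, 13] and the recent account [9]. The parameterized Sard theorem makes the zero set a manifold, and the classification of one-dimensional manifolds identifies the path. The case of Sard's theorem required is that of $C^2$ maps from dimension $n+1$ to dimension $n$, which is considerably harder than the case of equal dimensions.

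Our proof uses no form of either theorem, and no degree theory. We solve (3) for $a$, so that the paths from all starting points become trajectories of one vector field. The map from (starting point, time) to position is injective and preserves volume. Since the paths stay in a box, almost all of them have finite lifetime, and a path can expire only by approaching $\mu=0$.

The ingredients have classical sources. Following the level curves of a retraction is the idea of Hirsch [6] and of Kellogg, Li and Yorke [7]. The vector field of signed minors is the "basic differential equation" of Zangwill and Garcia [15]; see also [4]. That an incompressible flow traps almost no incoming trajectory in a finite volume is the principle of Schwarzschild's capture theorem [11], a relative of Poincaré recurrence. A different volume computation gives Milnor's proof of Brouwer's theorem [8]. What we contribute is the use of the capture principle in place of the differential topology, which we have not found in the homotopy literature.

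Section 2 contains the proof, and Section 3 the example.

## 2. THE HOMOTOPY PATH AND ITS CONVERGENCE

Besides Fubini's theorem and the inverse function theorem, we need two textbook facts.

**(a)** For a $C^1$ vector field on an open set $U\subset R^N$, a unique maximal solution passes through each point. As a function of the initial point and of time, it is $C^1$ on an open domain. If its forward lifetime is finite, it eventually stays outside any given compact subset of $U$. See [5, Chapters II and V] or [12, Chapters 2 and 6].

**(b)** An injective $C^1$ map from an open subset of $R^N$ into $R^N$ with Jacobian determinant $\pm1$ preserves Lebesgue measure. This is the change of variables formula [10, Chapter 7].

Throughout this section $F$ is $C^2$, and

$$Z_a=\{(x,\mu)\in R^n\times(0,1]:H(x,a,\mu)=0\}.$$

**Lemma 1.** (The zeros lie in a box). *Suppose A($c$) holds, and let $m\ge0$ and $B=[-c,\max(r,m+1)]^n$. Then $Z_a\subset B\times(0,1]$ for every $a\in[-c,m]^n$.*

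*Proof.* Let $(x,\mu)\in Z_a$. Since $\Theta_i\le x_i$, we have $0=H_i\le x_i-\mu a_i$, so $x_i\ge-c$ for all $i$. Now let $x_i$ be a largest coordinate, and suppose $x_i>r$. Then A($c$) and (2) give $\Theta_i\ge-\mu$. Hence $0=H_i\ge\mu(x_i-a_i-1)$, and $x_i\le m+1$. ∎

On $U=R^n\times(0,\infty)$, equation (3) says that $G(x,\mu)=a$, where

$$G(x,\mu)=x+\frac{1-\mu}{\mu}\,\Theta(x,\mu).$$

The map $G$ is $C^2$, and $G(x,1)=x$. Define a vector field $v$ on $U$ by

$$v^Tw=-\det\begin{pmatrix}DG\\ w^T\end{pmatrix}\qquad\text{for all }w\in R^{n+1}. \tag{4}$$

Its components are signed $n\times n$ minors of $DG$, so it is $C^1$. Let $z(a,t)$ be the maximal solution in $U$ of

$$\dot z=v(z),\qquad z(a,0)=(a,1), \tag{5}$$

and let $\tau(a)\in(0,\infty]$ be its forward lifetime. By (a), $z$ is $C^1$ on the open set $\Omega=\{(a,t):0<t<\tau(a)\}$.

**Lemma 2.** (The flow preserves volume). *For $a\in R^n$ and $0\le t<\tau(a)$, the points $z(a,t)$ are pairwise distinct, $z(a,t)\in Z_a$, and $v(z(a,t))\ne0$. The map $z$ preserves Lebesgue measure on $\Omega$.*

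*Proof.* Taking for $w^T$ a row of $DG$ in (4) gives $DG\,v=0$. Hence

$$G(z(a,t))=a. \tag{6}$$

On the hyperplane $\mu=1$ we have $DG=(I\ \ *)$, so (4) gives $\dot\mu=-1$ there. Thus a trajectory enters $\mu<1$ at once. It never returns to $\mu=1$, since a first return would require $\dot\mu\ge0$. Together with (6), this gives $z(a,t)\in Z_a$. The trajectory is not constant, so by uniqueness it meets no zero of $v$.

Suppose $z(a,t)=z(a',t')$ with $0\le t\le t'$. Flowing back for time $t$ gives $(a,1)=z(a',t'-t)$. Since there is no return to $\mu=1$, we get $t'=t$ and then $a'=a$.

Finally, differentiating (6) with respect to $(a,t)$ and using $\partial z/\partial t=v$, we obtain

$$\begin{pmatrix}DG\\ v^T\end{pmatrix}Dz=\begin{pmatrix}I&0\\ *&\|v\|^2\end{pmatrix}.$$

By (4), the first factor has determinant $-\|v\|^2\ne0$. Therefore $\det Dz=-1$, and (b) applies. ∎

**Theorem 1.** (Convergence of the path). *Let $F$ be $C^2$ and suppose A($c$) holds. Then for almost every $a\in[-c,\infty)^n$, the connected component of $Z_a$ containing $(a,1)$ is a bounded embedded $C^2$ curve $\Gamma_a$, which starts at $(a,1)$ and along which $\mu\to0$. Its limit set $T\times\{0\}$ is nonempty, and every $x^*\in T$ solves (1).*

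*If A($c$) holds for every $c\ge0$, in particular if $F(x)>0$ for all sufficiently large $\|x\|$, then the same is true for almost every $a\in R^n$.*

*Proof.* Let $Q=[-c,m]^n$, where $m$ is a positive integer. By Lemmas 1 and 2, $z$ maps $\Omega\cap(Q\times R)$ into $B\times(0,1]$ and preserves its measure. Fubini's theorem gives

$$\int_Q\tau(a)\,da=\operatorname{vol}_{n+1}\big(\Omega\cap(Q\times R)\big)\le\operatorname{vol}_n(B)<\infty .$$

So $\tau(a)<\infty$ for almost every $a\in Q$.

Fix such an $a$, and put $\Gamma_a=\{z(a,t):0\le t<\tau(a)\}$. This trajectory stays in $B\times(0,1]$, and by (a) it eventually stays outside each compact set $B\times[\varepsilon,1]$. Hence $\mu\to0$ as $t\to\tau(a)$. The limit set $T\times\{0\}$ is nonempty because $B$ is compact. For $x^*\in T$, passing to the limit in (3) gives $\Theta(x^*,0)=0$, so $x^*$ solves (1) by (2).

It remains to check that $\Gamma_a$ is embedded and is a whole component of $Z_a$. The $C^2$ map $t\mapsto z(a,t)$ is injective and has nonzero velocity. It is proper as a map into $Z_a$, since $\mu\to0$. So it is an embedding, and $\Gamma_a$ is connected and closed in $Z_a$.

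To see that $\Gamma_a$ is open in $Z_a$, let $p=z(a,t_0)\in\Gamma_a$. The map $w\mapsto(G(w),v(p)^Tw)$ has Jacobian determinant $-\|v(p)\|^2\neq0$ at $p$. Thus a point $w$ of $G^{-1}(a)$ near $p$ is determined by $v(p)^Tw$. The function $v(p)^Tz(a,t)$ has positive derivative at $t_0$, so it takes all values near $v(p)^Tp$. Hence every point of $Z_a$ near $p$ equals $z(a,t)$ for some $t$ near $t_0$. Here $t\ge0$, because small negative times give $\mu>1$. So $\Gamma_a$ is open in $Z_a$.

Taking the union of the exceptional null sets over $m=1,2,\dots$ proves the first assertion. A further union over $c=1,2,\dots$ proves the second. ∎

**Remark 2.** Since $H=\mu(G-a)$, along $\Gamma_a$ we have $D_{(x,\mu)}H=\mu\,DG$. This matrix has rank $n$ and kernel spanned by $v$, because $v\ne0$. Reparameterizing (5) by arc length therefore gives the initial value problem used to trace the path in [3, Theorem 2]. Regularity of the other components of $Z_a$ is neither needed nor claimed.

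## 3. AN EXAMPLE

We now justify the last claim of Remark 1.

**Example 3.1.** Let $n=2$ and

$$F(x)=\begin{pmatrix}1\\ 1+\min(x_1,0)^3\,x_2^2\end{pmatrix}.$$

This map is $C^2$ and equals $(1,1)^T$ on $R^2_+$, so its limit at infinity within $R^2_+$ is positive. Take any $a$ with $a_1<-5/2$ and $a_2>5/4$. Suppose that (3) has a solution with $\mu=1/2$, that is, $a=x+\Theta(x,1/2)$.

If $x_1\ge-1$, then (2) gives $a_1\ge x_1+\min(x_1,1)-1/2\ge-5/2$, which is excluded. So $x_1<-1$, and (2) gives

$$a_2\le x_2+F_2(x)\le x_2+1-x_2^2\le 5/4,$$

which is also excluded. Thus, for this open set of starting points, $Z_a$ misses the hyperplane $\mu=1/2$, and no curve in $Z_a$ leads from $(a,1)$ towards $\mu=0$. A convergence theorem for (3) from almost every point of $R^n$ must therefore assume something about $F$ outside $R^n_+$.
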